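# The Effective Receptive Field of Overparameterized Convolutional Residual Networks Trained with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized ConvResNeXts trained with weight decay are known to escape the curse of dimensionality on low-dimensional manifolds, provided that each building block is deep enough to see all $D$ input pixels. We ask whether stacking many shallow blocks works equally well. Consider $N$ residual blocks of depth $L$ and kernel size $K$. We prove that, for any labels and any regularization strength, every global minimizer that has enough paths to memorize its well-separated training inputs couples pixels at distance $r$ with a strength that has Gaussian decay in $r/R$. The radius $R$ is $KL\sqrt N$ for centered padding and $\min\{KL\sqrt N,\sqrt{KLD}\}$ for one-sided padding. We then show that learning a dependency of range $r$ takes $\exp(\Theta(r^2/R^2))$ samples, up to polynomial factors. The lower bound already holds on a circle. Thus, with one-sided padding, shallow blocks bring back the curse of the ambient dimension however many are stacked. With centered padding the curse can be removed, but only by a nearly quadratic number of blocks.

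## 1 Introduction

Convolutional residual networks are built from small pieces. A typical block of a ResNet or a ResNeXt has three layers and kernels of size three (He et al., 2016; Xie et al., 2017). Distant parts of the input meet only after many blocks have been composed.

The statistical theory of these models has recently reached the overparameterized regime. Zhang et al. (2023) show that ConvResNeXts with bounded weight norms learn Besov functions on a manifold in $\mathbb R^D$. Their error bound is polynomial in $D$, and it does not grow with the number $N$ of residual blocks or the number $M$ of parallel paths per block. However, each path must have depth $L\ge D/(K-1)$, where $K$ is the kernel size. Each path is then a global function of the input.

This condition looks like a convenience of the proof. The receptive field of the whole network has length about $NKL$, so one expects that a larger $N$ can compensate for a smaller $L$. We study the following question:

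*Under weight decay, must each block see the whole input?*

### 1.1 Main Results

The answer is governed by one length, which depends on how the convolution is padded:

$$
R=\begin{cases}KL\sqrt N&\text{centered padding},\\ \min\{KL\sqrt N,\ \sqrt{KLD}\}&\text{one-sided padding}.\end{cases}\tag{1}
$$

Centered padding is the usual choice in practice. One-sided padding is the choice of Zhang et al. (2023).

• **Trained networks are local.** Suppose the network has enough paths to memorize the $n$ samples from one pixel. Then every weight-decay solution is nearly additive across any gap longer than $R$ times the square root of a logarithm (Theorem 1). No assumption is made on the labels or on the tuning.

• **Long-range dependencies are exponentially expensive.** On a circle in $\mathbb R^D$, with log-odds proportional to the product of two pixels at distance $r$, weight decay needs $e^{r^2/(80R^2)}/(100D)$ samples to reach excess risk $1/20$ (Theorem 2).

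• **The exponent has the right order.** Hölder functions of range $r$ on a low-dimensional set are learned from $\mathrm{poly}(D)\,e^{Cr^2/R^2}$ samples (Theorem 3). The constant $C$ is absolute, so the two bounds agree in their dependence on $r,K,L,N$ and $D$.

When the nominal receptive field amply covers the input, we obtain the following picture.

| Padding | Worst-case sample complexity, up to $\mathrm{poly}(D)$ | Polynomial if and only if |
|---|---|---|
| one-sided | $\exp\Theta\big(D/(KL)\big)$ | $KL\gtrsim D/\log D$ |
| centered | $\exp\Theta\big(D^2/(NK^2L^2)\big)$ | $N\gtrsim D^2/(K^2L^2\log D)$ |

### 1.2 Related Works

The closest work is Zhang et al. (2023), which builds on the analysis of parallel networks by Zhang and Wang (2022). Our covering argument follows their division into small and large paths. Oono and Suzuki (2019) and Liu et al. (2021) control ConvResNets by counting parameters. In that setting the choice of padding is immaterial (Oono and Suzuki, 2019, Appendix H). Our results show that under weight decay it can change the sample complexity exponentially.

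Luo et al. (2016) introduced the effective receptive field and derived its Gaussian shape and square-root growth for uniform or random weights. Barzilai et al. (2022) study it for residual convolutional kernels. Razin et al. (2022) derive a bias toward locality from the gradient dynamics of hierarchical tensor factorizations. To our knowledge, no earlier result gives a Gaussian law for the trained minimizers of a nonlinear network, or the corresponding sample complexity.

The bias of weight norms in convolutional networks has mostly been described in the frequency domain (Gunasekar et al., 2018; Jagadeesan et al., 2022; Wen and Jacot, 2024). Boix-Adsera (2025) shows that deep residual networks favor a low-dimensional bottleneck, and our single-channel amplifier is in the same spirit. We also borrow exponentially weighted norms from heat kernel theory (Davies, 1987), and the expansion of a residual network over subsets of blocks from Veit et al. (2016).

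**Roadmap.** Section 2 fixes the model, Section 3 states the theorems, Section 4 explains the proofs, and Section 5 discusses their scope. Complete proofs are in the appendices.

## 2 Preliminaries

Throughout, $2\le K\le D$, $3\le L\le D$, and the number of channels is $w\ge5$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\sigma(t)=\max\{t,0\}$.

### 2.1 Architecture of ConvResNeXt

The set of offsets is $I=\{0,\dots,K-1\}$ for one-sided padding. It is $I=\{-\frac{K-1}2,\dots,\frac{K-1}2\}$, with $K$ odd, for centered padding. A kernel $W=(W_k)_{k\in I}$ of $w\times w$ matrices acts on $z=(z_1,\dots,z_D)\in\mathbb R^{D\times w}$ by

$$(W\star z)_i=\sum_{k\in I}W_kz_{i+k},\qquad z_j=0\ \text{ for } j\notin\{1,\dots,D\}.$$

A *path* is a map $z\mapsto W_L\star\sigma(\cdots\sigma(W_1\star z))$. Its *cost* is $\sum_\ell\|W_\ell\|_{\rm F}^2$. A ConvResNeXt with paths $F_{j,m}$ is

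$$
f(x)=\langle W_{\rm out},\Phi(P(x))\rangle+b,\qquad
\Phi=\Big(\mathrm{id}+\sum_{m=1}^MF_{N,m}\Big)\circ\cdots\circ\Big(\mathrm{id}+\sum_{m=1}^MF_{1,m}\Big).
$$

Here $x\in[-1,1]^D$ and $P(x)_i=(x_i,1,i/D,0,\dots,0)$. We write $\mathrm{cost}(f)$ for the total cost of the paths. The case $M=1$ is a ConvResNet.

This is the architecture of Zhang et al. (2023), with the following conventions. The output layer is fully connected and has a free bias $b$. The constant channel supplies all other biases. The coordinate channel $i/D$ is used only for Theorem 3; Theorems 1 and 2 hold with or without it.

### 2.2 Interaction at a distance

**Definition 1.** For an integer $1\le r<D$, let

$$\mathcal I_r(f)=\sup\big|f(x+u+v)-f(x+u)-f(x+v)+f(x)\big|.$$

The supremum is over $1\le a\le D-r$, vectors $u$ supported on $\{1,\dots,a\}$, vectors $v$ supported on $\{a+r,\dots,D\}$, and $x$ such that all four points lie in $[-1,1]^D$.

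A sum of functions of $r$ consecutive pixels has $\mathcal I_r=0$. In particular, every ConvResNeXt has $\mathcal I_r=0$ for $r>NKL$.

## 3 Theory

Let $\mathcal M\subset[-1,1]^D$ be compact. We observe i.i.d. pairs $(x^{(i)},y^{(i)})\in\mathcal M\times\{0,1\}$, $i\le n$, whose conditional log-odds are $f^*(x)$. Let $\mathcal L_n$ and $\mathcal L$ be the empirical and population logistic risks. Define

$$\mathcal F(B_{\rm res},B_{\rm out})=\big\{f:\ \mathrm{cost}(f)\le B_{\rm res},\ \|W_{\rm out}\|_{\rm F}^2\le B_{\rm out},\ |f|\le1\text{ on }\mathcal M\big\}.$$

Zhang et al. (2023) use the range $[0,1]$. We center it so that both labels can be predicted.

**Definition 2.** A *weight-decay solution* is a network $\hat f$ of either of the following kinds:

1. a global minimizer over $\mathcal F(\infty,\infty)$ of $\mathcal L_n(f)+\lambda_1\mathrm{cost}(f)+\lambda_2\|W_{\rm out}\|_{\rm F}^2$, for some $\lambda_1\ge0$ and $\lambda_2>0$;
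2. a minimizer of $\mathcal L_n$ over some $\mathcal F(B_{\rm res},B_{\rm out})$ that has the least $\|W_{\rm out}\|_{\rm F}$ among these minimizers.

Statements about all weight-decay solutions therefore cover every tuning rule, including rules that know the distribution.

### 3.1 Locality theory

**Theorem 1.** Suppose that $Mw>n$ and that the last pixels $x^{(1)}_D,\dots,x^{(n)}_D$ differ pairwise by at least $\delta\in(0,1]$. Then, for arbitrary labels, every weight-decay solution satisfies

$$\mathcal I_r(\hat f)\le\frac{80D^4}{\delta}\Big(41Kn\,e^{-r^2/(16R^2)}\Big)^{L/2}\qquad\text{for all } 8R\le r<D.$$

Interactions are thus negligible beyond distance $CR\sqrt{\log(nD/\delta)}$. The theorem is deterministic, and its proof uses no property of the logistic loss. It also holds for the range $[0,1]$ with $b=0$.

### 3.2 Estimation theory

**Theorem 2.** Let $x$ be uniform on the circle $\mathcal M$ on which $x_{D-r}^2+x_D^2=1$ and all other pixels vanish. Let $f^*(x)=2x_{D-r}x_D$. If

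$$n<Mw\qquad\text{and}\qquad n\le\frac1{100D}\exp\Big(\frac{r^2}{80R^2}\Big),$$

then with probability at least $0.99$ all weight-decay solutions simultaneously satisfy

$$\mathcal L(\hat f)\ge\log2-10^{-6}\ge\mathcal L(f^*)+\tfrac1{20}.$$

For the upper bound, write $V=\{D-r,\dots,D\}$ with $1\le r<D$.

**Assumption 1.** There are $d,C_{\mathcal M},C_{\rm F}\ge1$ and $\alpha\in(0,1]$ with the following properties. For each $\rho\le1$, the set $\mathcal M$ is covered by $C_{\mathcal M}\rho^{-d}$ Euclidean balls of radius $\rho$. On $\mathcal M$ we have $|f^*|\le1$ and $|f^*(x)-f^*(x')|\le C_{\rm F}\|x_V-x'_V\|_2^\alpha$.

For $r=D-1$ the target may depend on all pixels. By the Sobolev embedding, this includes Besov targets of smoothness greater than $d/p$, bounded by one, on a compact smooth $d$-dimensional manifold.

**Theorem 3.** There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, let $\varepsilon\in(0,\frac12]$, and put $Z=(C_{\mathcal M}C_{\rm F}Dw/\varepsilon)^{Cd/\alpha}$. Let $M\ge Z$ and $N\ge6r/(KL)+3$. Then there are budgets $B_{\rm res},B_{\rm out}$, depending only on these parameters, such that whenever

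$$n\ge Z\min\big\{MN,\ e^{Cr^2/R^2}\big\},$$

with probability at least $0.99$ every minimizer $\hat f$ of $\mathcal L_n$ over $\mathcal F(B_{\rm res},B_{\rm out})$ has $\mathcal L(\hat f)\le\mathcal L(f^*)+\varepsilon$.

We draw three conclusions.

• **One-sided padding needs deep blocks.** The radius $R$ stops growing at $N=D/(KL)$. The depth condition of Zhang et al. (2023) is therefore necessary up to a factor $\log D$. For $K=L=3$, a bilinear function on a circle needs $e^{\Omega(D)}$ samples for every $N$.

• **Centered padding needs quadratically many blocks.** About $D/(KL)$ blocks suffice to represent a global dependency. Learning it from polynomially many samples takes the square of that number, up to a factor $\log D$.

• **Extra paths can hurt.** Take one-sided padding, $K=L=3$ and $N=D$. The circle problem is learned from polynomially many samples when $M$ is a suitable polynomial. As paths are added, the required sample size grows at least linearly in $M$ until it is exponential in $D$. Retuning the weight decay does not prevent this.

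Taking $r=D-1$ in Theorems 2 and 3 gives the table of Section 1.1.

**Corollary 1.** Fix $d,\alpha,w$, constants $C_{\mathcal M},C_{\rm F}\ge5$, and $\varepsilon<1/20$. Let $N\ge6D/(KL)+3$ and let $M$ be sufficiently large. Let $n^*$ be the least sample size at which a suitably tuned weight-decay solution has excess risk at most $\varepsilon$, with probability $0.99$, on every problem satisfying Assumption 1 with $r=D-1$. Then

$$\frac{e^{cD^2/R^2}}{100D}\le n^*\le \mathrm{poly}(D)\,e^{CD^2/R^2}.$$

## 4 Proof overview

### 4.1 Locality

A weight-decay solution must use its residual budget almost as efficiently as possible. Otherwise another network would make the same predictions with a smaller output layer. The most efficient amplifier is a repeated local average, and averaging moves information only diffusively.

• **Step 1: Bound the gain over each distance.** We use the norms $\|z\|_s^2=\sum_ie^{-2si}\|z_i\|_2^2$, for $s\in\mathbb R$. Put

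$$S(s)=\sum_{k\in I}e^{2sk},\qquad \psi(t)=\log(1+t^{L/2}).$$

**Lemma 1.** Let the $j$-th residual block have cost $B_j$, and put $t_j=S(s)B_j/L$. In the norm $\|\cdot\|_s$, a path of cost $B'$ is $(S(s)B'/L)^{L/2}$-Lipschitz, the $j$-th block is $e^{\psi(t_j)}$-Lipschitz, and $\Phi-\mathrm{id}$ is Lipschitz with constant

$$E(s)=\min\Big\{1,\sum_jt_j\Big\}^{L/2}\exp\Big(\sum_j\psi(t_j)\Big).$$

*Proof.* The shift $z\mapsto(z_{i+k})_i$ has norm at most $e^{sk}$. By Cauchy–Schwarz, $\|W\star z\|_s\le S(s)^{1/2}\|W\|_{\rm F}\|z\|_s$. The ReLU is $1$-Lipschitz, so the AM–GM inequality gives the bound for a path.

Since $t\mapsto t^{L/2}$ is superadditive, the sum of the paths in block $j$ is $g_j$-Lipschitz with $g_j=t_j^{L/2}$. By induction on the blocks, $\Phi-\mathrm{id}$ has Lipschitz constant at most

$$\prod_j(1+g_j)-1\le\big(1-e^{-\sum_jg_j}\big)\prod_j(1+g_j)\le E(s).\qquad\square$$

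Varying $s$ shows that the gain from pixel $i+k$ to position $i$ has Gaussian decay as $k$ leaves a preferred displacement $\mu$.

• **Step 2: Memorize at nearly the best gain.** One residual block fits the training predictions from the last pixel. The remaining budget amplifies that fit through one nonnegative channel. This bounds the output norm of $\hat f$.

• **Step 3: Compare.** Two pixels at distance $r$ cannot both have displacement within less than $r/2$ of $\mu$. With one-sided padding, averaging also drifts toward the boundary. The total drift is limited by $D$, which limits the variance of the diffusion to order $KD$.

### 4.2 Estimation error

For Theorem 3, a first block hashes each pixel. A chain of averaging blocks then carries the hashes to one position, and a last block looks up the answer. The chain amplifies a single channel, so the constant channel is too weak to supply thresholds to the last block. We decode from the ratio of two adjacent entries instead.

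The loss relative to the best gain is $(\mathrm{poly}\cdot e^{r^2/R^2})^{O(L)}$. The metric entropy depends on this loss through a power $O(1/L)$, which gives the theorem.

## 5 Discussions

Our results concern global minimizers of stride-one networks without normalization. Striding and dilation shorten the distance that information must travel, and the theorems suggest a statistical reason to use them. We do not analyze such layers or any training algorithm.

Theorem 3 is proved for the constrained estimator and uses the coordinate channel. It determines the order of the exponent, but not its constant or the best dependence on $\varepsilon$. In the diffusive regime its tuning has a large $B_{\rm res}$ and a possibly exponentially small $B_{\rm out}$, so it relies on the two budgets being chosen separately.

## A Proof of the locality theory

We use the constant $t_*\in[1,e]$ of Lemma 5 and the rescaling of Lemma 6. Both lemmas are proved in Appendix C.

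Let $B=\mathrm{cost}(\hat f)$, and let $A$ be the Frobenius norm of its output layer. We may assume $B>0$ and $r\le NKL$, since otherwise $\mathcal I_r(\hat f)=0$. Together with $8R\le r<D$, this gives

$$KL\le R,\qquad rKL\le R^2.\tag{2}$$

### A.1 Choice of the weighted norm

For $s\le0$ define

$$\beta=\frac{S(s)B}L,\qquad \tau=\max\Big\{t_*,\frac\beta N\Big\},\qquad J=\frac\beta\tau\le N,\qquad p=\frac{\tau^{L/2}}{1+\tau^{L/2}}.$$

Let $\xi$ take the value $k\in I$ with probability $e^{2sk}/S(s)$. Put

$$\mu=JLp\,\mathbb E\xi,\qquad \nu=JLp\,\mathbb E\xi^2.$$

For centered padding take $s=0$, so that $\mu=0$.

For one-sided padding, $\mu=BpS'(s)/(2\tau)$ is continuous in $s$ and tends to $0$ as $s\to-\infty$. Take $s=0$ if this gives $\mu\le D-r/2$. Otherwise take $s<0$ with $\mu=D-r/2$.

In both cases $S(s)\le K$ and $\nu\le NLK^2$. For one-sided padding we also have $\nu\le K\mu\le KD$. Hence

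$$\nu\le R^2/L.\tag{3}$$

The reference gain is

$$\Gamma_0=\min\{1,\beta\}^{L/2}\,e^{J\psi(\tau)-s(D-r)}.$$

### A.2 Interaction relative to the reference gain

Let $|\eta|\le1/(2K)$ and apply Lemma 1 at $s+\eta$. There, $\sum_jt_j=\beta\,\mathbb Ee^{2\eta\xi}\le e\beta$.

Sum the tangent inequality of Lemma 5 over the $N$ blocks. Either $J=N$, or $\tau=t_*$ and the tangent passes through the origin. In both cases,

$$\sum_j\psi(t_j)\le J\psi(\tau)+\psi'(\tau)\beta\,\mathbb E(e^{2\eta\xi}-1)\le J\psi(\tau)+\eta\mu+2\eta^2\nu.$$

The last step uses $\psi'(\tau)\beta=JLp/2$ and $e^t-1\le t+t^2$ for $|t|\le1$.

Write $\Psi=(\Phi-\mathrm{id})\circ P$. Changing pixel $i+k$ by at most $2$ changes $\Psi_i$ by at most $2E(s+\eta)e^{-(s+\eta)k}$. If $|k-\mu|\ge r/2$, choose

$$\eta=\mathrm{sign}(k-\mu)\,\frac{Lr}{8R^2},$$

which is admissible by (2). By (3), the change is then at most

$$2e^{L/2}\,\Gamma_0\,e^{s(D-r-k)}\,e^{-Lr^2/(32R^2)}.\tag{4}$$

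Fix $a$ as in Definition 1, and fix a position $i$.

- If $s=0$, then either all pixels $j\le a$ have $j-i\le\mu-r/2$, or all pixels $j\ge a+r$ have $j-i\ge\mu+r/2$.
- If $s<0$, then all pixels $j\le a$ have $j-i\le D-r=\mu-r/2$.

So (4) applies to every pixel of one of the two groups, with $e^{s(D-r-k)}\le1$. The mixed difference of $\Psi_i$ is a sum of at most $2D$ single-pixel changes within that group. The affine map $P$ has no mixed difference. Applying Cauchy–Schwarz to the output layer gives

$$\mathcal I_r(\hat f)\le4D^{3/2}e^{L/2}A\,\Gamma_0\,e^{-Lr^2/(32R^2)}.\tag{5}$$

### A.3 A competing network

By Definition 2, any network in $\mathcal F(B,\infty)$ with the same training predictions as $\hat f$ has output norm at least $A$. We construct such a network.

**The memorizing block.** Let $h:[-1,1]\to[0,2]$ interpolate the points $(x_D^{(m)},\hat f(x^{(m)})+1)$ linearly, and be constant beyond the extreme points. Then

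$$h(t)=c_0+\sum_{m=1}^nc_m\,\sigma(t-x_D^{(m)}),\qquad |c_m|\le4/\delta.$$

Let $\mathbf 1_i$ denote the zero-padded constant channel. The neuron $\sigma(x_i-x_D^{(m)}\mathbf 1_i-2\cdot\mathbf 1_{i+1})$ vanishes for $i<D$ and equals $\sigma(x_D-x_D^{(m)})$ at $i=D$. The neuron $\sigma(\mathbf 1_i-\mathbf 1_{i+1})$ supplies the constant term.

Thus $h(x_D)e_D$ is a sum of $n+1$ paths of hidden width one. For each of them, the product of the kernel norms is at most $10/\delta$. One path of width $w$ holds $w$ of them with additive cost, so they fit in one residual block.

By Lemma 6, a block of cost at most $L\min\{\beta,\tau\}/S(s)$ writes $\gamma h(x_D)e_D$ into channel 4, where

$$\gamma=\frac\delta{10}\Big(\frac{\min\{\beta,\tau\}}{K(n+1)}\Big)^{L/2}.$$

**The amplifier.** Append $J'=\max\{\lfloor J\rfloor-1,0\}$ blocks. Each has a single path from channel 4 to itself, with the scalar kernel $(\sqrt\tau\,e^{sk}/S(s))_{k\in I}$ in every layer. Each block costs $L\tau/S(s)$. In total we have used at most $N$ blocks and cost at most $B$.

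Let $\Omega$ be the matrix of this convolution. All signals are nonnegative, so channel 4 ends as $\gamma h(x_D)u$, with $u=(\mathrm{id}+\Omega^L)^{J'}e_D$. We claim that

$$\|u\|_1\ge\frac1{2D}\,e^{J'\psi(\tau)-s(D-r)}.\tag{6}$$

*One-sided padding.* Let $X$ be a sum of $J'$ independent variables. Each is $0$ with probability $1-p$, and otherwise is a sum of $L$ independent copies of $\xi$. Expanding the product gives

$$u_{D-k}=e^{J'\psi(\tau)-sk}\,\mathbb P(X=k),\qquad 0\le k<D.$$

By (2), $|\mathbb EX-\mu|\le2KL\le r/4$. Lemma 5 gives $L(1-p)\le Le^{-L/4}\le2$. Hence

$$\operatorname{Var}X=J'Lp\big(\operatorname{Var}\xi+L(1-p)(\mathbb E\xi)^2\big)\le2\nu\le r^2/32.$$

By Chebyshev's inequality, $|X-\mu|<r/2$ with probability at least $1/2$. On this event $X<D$. If $s<0$, we also have $X>D-r$. This proves (6).

*Centered padding.* Here $\Omega=\sqrt\tau\,Q$, where $Q$ is the symmetric matrix of the uniform kernel $1/K$. Let $\phi_i=\sin(\pi i/(D+1))$. The sine is nonpositive at the positions removed by zero padding. Therefore, entrywise,

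$$Q\phi\ge\mathbb E\cos\Big(\frac{\pi\xi}{D+1}\Big)\,\phi\ge\Big(1-\frac{2K^2}{D^2}\Big)\phi.$$

Since $2NLK^2/D^2\le1/32$, we get $\|u\|_1\ge\langle\phi,u\rangle\ge\frac12e^{J'\psi(\tau)}\phi_D$. As $\phi_D\ge1/D$, this proves (6).

**Conclusion.** Read the largest entry of $u$ with weight $1/(\gamma\|u\|_\infty)$, and set $b=-1$. The network computes $h(x_D)-1\in[-1,1]$ and agrees with $\hat f$ on the sample. For the range $[0,1]$ with $b=0$, interpolate $\hat f$ instead of $\hat f+1$.

Next,

$$\min\{\beta,\tau\}^{L/2}e^{J'\psi(\tau)}\ge e^{-L}\min\{1,\beta\}^{L/2}e^{J\psi(\tau)}.$$

If $\tau=t_*$, this follows from $J-J'\le2$ and $\psi(t_*)\le L/2$. If $\tau>t_*$, it follows from $J'=J-1$, $\beta\ge\tau$ and $\tau^{L/2}\ge e^{\psi(\tau)}/2$.

Combining this with (6),

$$A\le\frac{20D^2}\delta\,\big(e^2K(n+1)\big)^{L/2}\,\Gamma_0^{-1}.$$

Substituting in (5) and using $e^3(n+1)\le41n$ proves Theorem 1. $\square$

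## B Proof of the estimation theory

### B.1 Proof of Theorem 2

The pixel $x_D$ has the arcsine law. An interval of length $2\delta$ therefore has probability at most $\frac2\pi\arcsin\sqrt\delta\le\sqrt\delta$. By a union bound, the last pixels are separated by $\delta=(10n)^{-4}$ with probability at least $0.99$.

Put $Y=e^{r^2/(80R^2)}\ge100Dn$. Then $r\ge8R$ and $41Kn\le Y$. On the separation event, Theorem 1 gives

$$\mathcal I_r(\hat f)\le80(10Dn)^4\,Y^{-2L}\le10^{-6}$$

for every weight-decay solution.

Let $\tilde y=2y-1$. The law of $(x,\tilde y)$ is unchanged when we flip the signs of $\tilde y$ and of one of the two active pixels. Over an orbit of these flips, the average of the margin $\tilde y\hat f(x)$ is at most $\mathcal I_r(\hat f)/4$. The logistic loss is a decreasing, convex, $1$-Lipschitz function of the margin. Jensen's inequality gives $\mathcal L(\hat f)\ge\log2-10^{-6}$.

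Finally, $|\mathbb P(y=1\mid x)-\frac12|\ge0.23|f^*(x)|$ and $\mathbb Ef^*(x)^2=\frac12$. Pinsker's inequality gives $\mathcal L(f^*)\le\log2-0.0529$. $\square$

### B.2 Carrying a signal across the window

Define

$$\Gamma(B)=\exp\Big(\frac{\psi(t_*)KB}{t_*L}\Big)\le e^{KB/2},\qquad \kappa=\big(De^{r^2/R^2}\big)^L.$$

Consider a network of cost at most $B$. By Lemma 1 at $s=0$ and Lemma 5 at $\tau=t_*$, the Lipschitz bounds of its blocks have product at most $\Gamma(B)$.

**Lemma 2.** Let $N\ge6r/(KL)+3$. There is a chain of at most $N-2$ blocks, of cost $B_0\le CD^2$, that multiplies a nonnegative channel 4 by a nonnegative matrix $G$ and leaves the other channels unchanged. With $\Gamma=\Gamma(B_0+2L/K)$, all entries of $G$ are at most $\Gamma$. There is a position $o$ with $G_{oj}\ge\kappa^{-C}\Gamma$ for all $j\in V$. Moreover, one of the following holds:

(a) $\Gamma\le\kappa^C$;

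(b) for each $j\in V$ there is $j'\in V$ with $|G_{oj}G_{o+1,j'}-G_{oj'}G_{o+1,j}|\ge\kappa^{-C}\Gamma^2$.

*Proof.* The upper bound on the entries follows from the Lipschitz bound. We will fix a small absolute constant $c_0$, and then a large one $C_0$.

**Case 1: $r\le C_0KL\log D$ or $R^2\le C_0rKL$.** In this case $e^{r/K}\le\kappa^{C_0}$.

Let $K'=\max I\ge K/3$, and let $Q$ average uniformly over the offsets $0,\dots,K'$. Take

$$J=\lfloor2r/(LK')\rfloor+1\le N-2,\qquad G=(\mathrm{id}+Q^L)^J,\qquad o=D-r.$$

The cost is at most $3JL/K$. Hence $\Gamma\le e^{9r/K+3L}\le\kappa^C$, which is (a).

For $0\le k\le r$, put $m=\lfloor2k/(LK')\rfloor<J$. A sum of $mL$ uniform steps equals its mode $k_0=\lfloor mLK'/2\rfloor$ with probability at least $1/(2r+1)$. Since $0\le k-k_0\le LK'$, another $L$ steps cover $k-k_0$ with probability at least $K^{-L}$. Thus

$$G_{o,o+k}\ge(Q^{(m+1)L})_{o,o+k}\ge\frac{K^{-L}}{2r+1}\ge\kappa^{-C}\Gamma.$$

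**Case 2: both inequalities fail.** Take

$$J=\Big\lfloor \frac{c_0\min\{R^2,\ r^2/\log D\}}{(KL)^2}\Big\rfloor.$$

Then $J\le c_0N\le N-2$ and $JKL\ge c_0C_0r/2$. For one-sided padding we also have $JKL\le c_0D$ and $r\le D/C_0$.

Let $Q$ average uniformly over $I$, and use the kernel $\sqrt{t_*}/K$ in every layer. Then

$$B_0=Jt_*L/K,\qquad G=(\mathrm{id}+t_*^{L/2}Q^L)^J,\qquad e^{J\psi(t_*)}\le\Gamma\le e^{J\psi(t_*)+L}.$$

The matrix $e^{-J\psi(t_*)}G$ is a mixture of the powers $Q^{mL}$, where $m$ is binomial with parameters $J$ and $p=1-e^{-\psi(t_*)}\ge\frac12$.

Let $m$ be a mode of this binomial law. It has probability at least $1/(J+1)$, and $|m-Jp|\le1$. Put $T=mL\ge JL/3$ and $a=\lfloor T\bar k\rfloor$, where $\bar k$ is the mean of $I$. For $i,j\in V$ define

$$H_{ij}=e^{-J\psi(t_*)}G_{i-a,j}\le1.$$

The bounds on $JKL$ and $r$ ensure that $i-a\ge1$. When $c_0$ is small and $C_0$ is large, Lemma 7 applies and gives

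$$H_{ij}\ge D^{-C'}\exp\Big(-\frac{C'(i-j)^2}{TK^2}\Big),\tag{7}$$

with $C'$ independent of $c_0$ and $C_0$. Since $r^2/(TK^2)\le(6/c_0)\log\kappa$, we have $h_0:=\min_{i,j}H_{ij}\ge\kappa^{-C}$.

In the other direction, $H_{ij}\le\mathbb P(X=j-i+a)$, where $X$ is the total displacement of the $J$ blocks on the infinite line. It is a sum of $J$ independent variables, each with range at most $KL$, and $|\mathbb EX-a|\le KL+1\le r/2$. For $|i-j|=r$, Hoeffding's inequality gives

$$H_{ij}\le\exp\Big(-\frac{r^2}{2J(KL)^2}\Big)\le D^{-1/(2c_0)}.$$

Fix $c_0$ so that this is at most $D^{-C'}/2$.

By (7), the ratio $H_{i,D}/H_{i,D-r}$ is then at most $1/2$ at $i=D-r$ and at least $2$ at $i=D$. So it increases by at least $1/D$ between some $i$ and $i+1$.

For that $i$, put $\theta_j=H_{i+1,j}/H_{ij}$. Then $\theta_D-\theta_{D-r}\ge h_0/D$. Every $\theta_j$ therefore differs by at least $h_0/(2D)$ from $\theta_{j'}$ for some $j'\in\{D-r,D\}$. The corresponding minor of $H$ has absolute value $H_{ij}H_{ij'}|\theta_j-\theta_{j'}|\ge h_0^3/(2D)$. This proves (b) with $o=i-a$. $\square$

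### B.3 Approximation

Put $B_{\rm res}=B_0+2L/K$, $Z_0=(C_{\mathcal M}C_{\rm F}D/\varepsilon)^{d/\alpha}$ and $\Lambda=\kappa Z_0^L$.

**Lemma 3.** Under the conditions of Theorem 3, there is an absolute constant $C_1$ such that $\mathcal F(B_{\rm res},B_{\rm out})$, with $B_{\rm out}^{1/2}=\Lambda^{C_1}/\Gamma$, contains a network $f_0$ satisfying $\mathbb E|f_0-f^*|\le4\varepsilon$.

*Proof.* **Step 1: Quantize.** Let $\omega=(\varepsilon/C_{\rm F})^{1/\alpha}/\sqrt D$ and $\rho=\varepsilon\omega/(4D)$. Consider a shifted grid of spacing $\omega$ on $\mathbb R$. Call $x\in\mathcal M$ *good* if each $x_j$, $j\in V$, is farther than $2\rho$ from the grid. By averaging over the shift, we can fix a grid for which $x$ is good with probability at least $1-\varepsilon$.

The grid cuts $\mathbb R^V$ into cells. Two good points in one ball of radius $\rho$ lie in the same cell. So good points occupy $n_{\rm c}\le C_{\mathcal M}\rho^{-d}\le Z_0^C$ cells. The target varies by at most $\varepsilon$ on each cell.

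**Step 2: Encode.** For each $j\in V$ and each grid interval $q$, draw $\zeta_{j,q}$ independently and uniformly from $[1-\varepsilon,1]$. Let $h_j$ equal $\zeta_{j,q}$ on the part of $q$ farther than $2\rho$ from the grid, and interpolate linearly in between.

On $[-1,1]$, the function $h_j$ is a combination of $O(1/\omega)$ functions $\sigma(t-t_0)$, with $t_0\in[-2,1]$ and coefficients $O(1/\rho)$. The identity

$$\sigma\Big(\sigma(x_i-t_0)-3D\,\big|\tfrac iD-\tfrac jD\big|\Big)=\sigma(x_j-t_0)\,\mathbf 1\{i=j\}$$

realizes each term by a path with three hidden channels. This takes at most $Z_0^C\le M$ paths.

By Lemma 6, one block of cost at most $L/K$ writes $\gamma\sum_{j\in V}h_j(x_j)e_j$ into channel 4, with $\gamma\ge\Lambda^{-C}$.

**Step 3: Transport.** After the chain of Lemma 2, channel 4 holds $z_i=\gamma\sum_{j\in V}G_{ij}h_j(x_j)$. Define

$$(v_1,v_2)=\Big(1,\ \frac{z_o}{\gamma\Gamma}\Big)\ \text{ in case (a)},\qquad
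(v_1,v_2)=\Big(\frac{z_o}{\gamma\sum_{j\in V}G_{oj}},\ \frac{z_{o+1}}{\gamma\Gamma}\Big)\ \text{ in case (b)}.$$

For every input, $v_1\in[1-\varepsilon,1]$ and $v_2\in[0,D]$. Both are linear forms in the state at positions $o$ and $o+1$, with coefficients at most $\Lambda^C/\Gamma$. Both are constant on the good points of a cell.

Take two occupied cells $q=(q_l)_{l\in V}$ and $q'$, with $q_j\ne q'_j$. Put

$$\Delta=v_1(q)v_2(q')-v_1(q')v_2(q).$$

In case (a), $\Delta$ is linear in the $\zeta$'s. The coefficient of $\zeta_{j,q_j}$ has size at least $\kappa^{-C}$.

In case (b),

$$\Delta=\sum_{l\ne l'}m_{ll'}\,\zeta_{l,q_l}\zeta_{l',q'_{l'}},\qquad m_{ll'}=\frac{G_{ol}G_{o+1,l'}-G_{ol'}G_{o+1,l}}{\Gamma\sum_{k\in V}G_{ok}}.$$

This polynomial is multilinear. For the index $j'$ given by Lemma 2, the monomial $\zeta_{j,q_j}\zeta_{j',q'_{j'}}$ occurs exactly once, with a coefficient of size at least $\kappa^{-C}$.

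An affine function of one $\zeta$ with slope $m\neq0$ has size at most $t\varepsilon|m|$ with probability at most $2t$. In case (b), apply this first to the coefficient of $\zeta_{j,q_j}$ in $\Delta$, and then to $\Delta$ itself. In case (a), apply it once. For $t\le1$ we obtain

$$\mathbb P\big(|\Delta|\le t^2\varepsilon^2\kappa^{-C}\big)\le4t.$$

Take $t=1/(4n_{\rm c}^2)$ and a union bound over pairs of cells. We can then fix the $\zeta$'s so that the ratios $\theta_q=v_2(q)/v_1(q)\in[0,2D]$ are separated by $\Lambda^{-C}$.

**Step 4: Decode.** Choose a good point $x^q$ in each occupied cell. Let $\varphi:\mathbb R\to[-1,1]$ interpolate $(\theta_q,f^*(x^q))$ linearly and be constant beyond the extreme points. Put

$$f_0=v_1\,\varphi(v_2/v_1)=b_0\,\sigma(v_1)+\sum_qb_q\,\sigma(v_2-\theta_qv_1),\qquad |b_0|,|b_q|\le\Lambda^C.$$

Then $|f_0|\le1$ everywhere, and $|f_0-f^*|\le2\varepsilon$ at good points. Hence $\mathbb E|f_0-f^*|\le4\varepsilon$.

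Each of the $n_{\rm c}+1$ terms is the value at position $o$ of a path whose kernel norms have product at most $\Lambda^C/\Gamma$. By Lemma 6, a block of cost at most $L/K$ writes $\gamma'f_0$ at position $o$ of channel 5, with $\gamma'\ge\Gamma\Lambda^{-C}$. Reading this entry with weight $1/\gamma'$ finishes the proof. $\square$

### B.4 Covering number and proof of Theorem 3

**Lemma 4.** Let $\Lambda_1\ge\max\{2,\,B_{\rm out}^{1/2}\Gamma(B_{\rm res})\}$ and $U=Dw(2+B_{\rm res})/\varepsilon$. The $\varepsilon$-covering number $\mathcal N$ of $\mathcal F(B_{\rm res},B_{\rm out})$ in the uniform norm on $\mathcal M$ satisfies

$$\log\mathcal N\le U^C\min\{MN,\Lambda_1^{6/L}\}\log\Lambda_1.$$

*Proof.* Every block fixes the origin, and $\|P(x)\|_{\rm F}\le\sqrt{3D}$. Suppose we replace one path $F$ by a path $F'$ of no greater cost, with $\|F(z)-F'(z)\|_{\rm F}\le\epsilon\|z\|_{\rm F}$ for all $z$. Then $f$ changes by at most $\epsilon\sqrt{3D}\Lambda_1$.

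To a path of cost $B'$ attach the number $t=KB'/L$. These numbers sum to at most $\beta=1+KB_{\rm res}/L$. By Lemma 1, deleting all paths with $t\le\theta$ changes $f$ by at most $\sqrt{3D}\Lambda_1\beta\,\theta^{L/2-1}$.

Choose $\theta$ so that this equals $\varepsilon/2$. Since $2/(L-2)\le6/L\le2$, the number of remaining paths is at most

$$m=\min\{MN,\ \lfloor\beta/\theta\rfloor\}\le\min\{MN,\ U^C\Lambda_1^{6/L}\}.$$

After empty blocks are dropped, there are at most $2^m$ ways to group these paths into consecutive blocks.

Round their weights toward zero to multiples of $\epsilon_1$. This does not increase any cost, and it changes each path by at most $LKw\epsilon_1(1+KB_{\rm res})^{L/2}\|z\|_{\rm F}$. Round $W_{\rm out}/B_{\rm out}^{1/2}$ and $b$ in the same way. The range constraint gives $|b|\le1+\sqrt{3D}\Lambda_1$.

With $\epsilon_1=(U^L\Lambda_1)^{-C}$, the total rounding error is at most $\varepsilon/2$. There are at most $mLKw^2+Dw+1$ rounded parameters, and each takes at most $(U^L\Lambda_1)^C$ values. Since $K,L\le U$, the bound follows. $\square$

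*Proof of Theorem 3.* Use the budgets of Lemma 3, and take $\Lambda_1=\Lambda^{C_1}$. Then

$$\Lambda_1^{6/L}=\big(DZ_0e^{r^2/R^2}\big)^{6C_1},\qquad \log\Lambda_1\le Z_0^C.$$

Lemma 4 gives $\log\mathcal N\le(Z_0w)^C\min\{MN,e^{Cr^2/R^2}\}$.

The loss is $1$-Lipschitz and is bounded on the class and on its cover. By Hoeffding's inequality and a union bound, $\sup_f|\mathcal L_n(f)-\mathcal L(f)|\le3\varepsilon$ with probability at least $0.99$ once $n\ge C\varepsilon^{-2}(1+\log\mathcal N)$.

On this event every empirical minimizer satisfies $\mathcal L(\hat f)\le\mathcal L(f_0)+6\varepsilon\le\mathcal L(f^*)+10\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/10$ proves the theorem. $\square$

## C Supporting lemmas

**Lemma 5.** There is $t_*\in[1,e]$ with $\psi(t_*)=t_*\psi'(t_*)\in[L/4,L/2]$. For all $\tau\ge t_*$ and $t\ge0$,

$$\psi(t)\le\psi(\tau)+\psi'(\tau)(t-\tau).$$

*Proof.* The sign of $\psi''(t)$ is that of $L/2-1-t^{L/2}$, so $\psi$ is first convex and then concave. The intercept $\chi(t)=\psi(t)-t\psi'(t)$ satisfies $\chi(0)=0$, $\chi'=-t\psi''$ and $\chi(t)\to\infty$. It therefore has a unique positive zero $t_*$, which lies in the concave region.

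Since $\chi(1)=\log2-L/4<0$, we have $t_*>1$. Hence

$$\psi(t_*)=\frac L2\cdot\frac{t_*^{L/2}}{1+t_*^{L/2}}\in\Big[\frac L4,\frac L2\Big],$$

and so $t_*\le e$.

For $\tau\ge t_*$, the tangent at $\tau$ lies above $\psi$ on the concave region. It also lies above $\psi$ at $0$, because $\chi(\tau)\ge0$. It is thus above $\psi$ at both ends of the convex region, and hence throughout that region. $\square$

**Lemma 6.** Suppose that for each of $m$ paths the Frobenius norms of the kernels have product at most $\Pi$. For any $t>0$, their sum multiplied by $(t/m)^{L/2}/\Pi$ can be realized by $m$ paths of the same widths and of total cost at most $Lt$.

*Proof.* By positive homogeneity, rescale the layers of each multiplied path to have equal norms. Each squared norm is then at most $t/m$. $\square$

The last lemma is a Gaussian lower bound of a standard type. We include a proof because the constants must not depend on $K$.

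**Lemma 7.** Let $Q$ be the $D\times D$ matrix of the zero-padded convolution with the uniform kernel $1/K$ on $I$, and let $\bar k$ be the mean of $I$. There are absolute constants $c,C$ such that, if $T\ge512$, $TK^2\le cD^2/\log D$ and $u:=|j-i-T\bar k|\le TK/64$, then

$$(Q^T)_{ij}\ge D^{-C}\exp\Big(-\frac{Cu^2}{TK^2}\Big).$$

*Proof.* Let $\Sigma_T$ be a sum of $T$ independent uniform elements of $I$. We first show that, for $T\ge256$ and an integer $k$ with $u=|k-T\bar k|\le TK/16$,

$$\mathbb P(\Sigma_T=k)\ge\frac c{TK}\exp\Big(-\frac{Cu^2}{TK^2}\Big).\tag{8}$$

The law of $\Sigma_T$ is symmetric and log-concave. So the left side is at least $\mathbb P(\mathcal E)/(TK)$, where $\mathcal E=\{\Sigma_T-T\bar k\ge u\}$.

Reweight each step $\xi$ by $1+\theta\,\mathrm{sign}(\xi-\bar k)$, where $\theta=8(u+K\sqrt T)/(TK)\le1$. Since $\mathbb E|\xi-\bar k|\ge K/8$, the mean of $\Sigma_T$ increases by at least $u+K\sqrt T$. Its variance is at most $TK^2/4$. By Chebyshev's inequality, the new law gives $\mathcal E$ probability at least $3/4$.

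The relative entropy of the new law with respect to the old one is at most $T\theta^2$. The data processing inequality gives

$$\tfrac34\log\frac1{\mathbb P(\mathcal E)}\le T\theta^2+\log2,$$

which proves (8).

The entry $(Q^T)_{ij}$ is the probability that the walk from $i$ ends at $j$ without leaving $[1,D]$. For one-sided padding the walk is monotone, so (8) finishes the proof.

For centered padding, require the walk to be at an integer midpoint of $i$ and $j$ at time $\lfloor T/2\rfloor$. Each of the two legs has displacement at most $\min\{u,D/2\}$, and (8) applies to it. It remains to show that a leg of $T'$ steps, conditioned on its endpoints, stays in $[1,D]$ with probability at least $1/(2T')$.

Condition further on the multiset of steps, and put $Y_t=\Sigma_t-t\Sigma_{T'}/T'$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963, Section 6) and a union bound give

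$$\mathbb P\big(\max_t|Y_t|>D/20\big)\le2T\exp\Big(-\frac{D^2}{200TK^2}\Big)\le\frac12.$$

So the event $\{\max Y-\min Y\le D/10\}$ has probability at least $1/2$. This event and the conditional law are both invariant under cyclic shifts of the steps.

As in the cycle lemma (Spitzer, 1956), starting at a minimum of $Y$ makes $Y\ge0$, and starting at a maximum makes $Y\le0$. Each of the events $\{0\le Y\le D/10\}$ and $\{-D/10\le Y\le0\}$ therefore has probability at least $1/(2T')$.

The segment joining the endpoints of the leg has length at most $D/2$. It is thus at distance at least $D/10$ from one end of $[1,D]$, and one of the two events keeps the walk inside. Since $TK\le D^2$, the lemma follows. $\square$
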